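# An elementary proof of the stationary limit for directed neighborhood graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample points from a density $p$ on a compact domain, and join each point $x$ to all points within a radius $\varepsilon_n(x)$. Hashimoto, Sun and Jaakkola showed that the rescaled stationary distribution of the random walk on this directed graph converges to a multiple of $p/\bar\varepsilon^2$, where $\bar\varepsilon$ is the limiting profile of the radii. Their proof passes through convergence of the walk to a reflected diffusion.

We give a short proof that examines a single step of the walk and uses two explicit test functions. It needs no diffusion theory and no existence or regularity theorem for differential equations. A separate argument shows that the equicontinuity hypothesis of the theorem holds automatically in the interior of the domain and fails at the boundary.

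## 1 Introduction

A neighborhood graph records which data points are close and discards their coordinates. Its out-degrees alone cannot separate the density of the data from the size of the neighborhoods. The main theorem of Hashimoto, Sun and Jaakkola [8, Theorem 2.1] supplies a second observable, the stationary distribution of the simple random walk. Together, the two determine both the density and the local scale up to constants.

That theorem concerns a probability vector fixed by one step of the walk, and we prove it from this property alone. Taylor's formula turns stationarity into an integral identity for any limiting density. One test function then shows that a nonnegative solution of the identity dominates its own local averages. This leaves room for only one solution up to scale.

The complete proof occupies Sections 3 and 4. Beyond calculus, it uses Bernstein's inequality, the Borel–Cantelli lemma, the strong law of large numbers and the Arzelà–Ascoli argument.

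### 1.1 Relation to prior work

The proof in [8] applies the tightness, convergence and uniqueness theorems of Stroock–Varadhan [12] for reflected diffusions, after checking their boundary hypotheses. It then transfers convergence of trajectories to stationary measures by a theorem of Ethier–Kurtz [5]. The sequel [9] relies on this result and leaves equicontinuity as a conjecture.

We know of no other proof in this generality. The closest work is that of Bonis [2], who also starts from one-step stationarity. Using Stein's method and semigroup estimates, he obtains a Wasserstein rate for nearest neighbor graphs with a smooth density on the flat torus. That result involves neither a boundary nor pointwise values. Yuan–Calder–Osting [14] obtain uniform limits for PageRank with teleportation and a fixed bandwidth, also on the torus.

Our ingredients have the following sources.

- The moment estimates in Lemmas 3.1 and 3.2 are of a standard kind. See [7, 8, 10, 13], and [1] for the boundary.
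- Describing stationary laws through test functions goes back to Echeverría [4]. See Kang–Ramanan [11] for reflected diffusions.
- Adding a radial test function to its mirror image to obtain a monotonicity formula is a device of Grüter–Jost [6].
- Lemma 4.2 is the usual deduction of uniqueness from a Harnack inequality.
- Section 5 uses a special case of the Choquet–Deny theorem [3].

We prove what we need of each. The contribution is the argument that combines them.

## 2 Main results and proof outline

### 2.1 Problem setup

Let $D\subset\mathbb R^d$ be a compact connected domain with smooth boundary and interior $\Omega$. Let $x_1,x_2,\dots$ be independent samples from a density $p$ on $D$, and put $\mathcal X_n=\{x_1,\dots,x_n\}$. The radii $\varepsilon_n(x)$ may depend on the whole sample. From $x\in\mathcal X_n$, the walk moves to a uniformly chosen point of
$$\mathsf{NB}_n(x)=\mathcal X_n\cap B(x,\varepsilon_n(x)).$$
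Let $\pi_n$ be any stationary distribution of this walk, and put $u_n=n\pi_n$.

Functions on $\mathcal X_n$ converge *locally uniformly* if they converge uniformly on $\mathcal X_n\cap K$ for each compact $K\subset\Omega$. We use the following conditions, together called $(\star)$.

- **$(\star1)$** The density $p$ is differentiable on $D$, and $\nabla\log p$ is bounded.
- **$(\star2)$** There are constants $g_n\to0$ with $ng_n^{d+2}/\log n\to\infty$, a continuous $\bar\varepsilon>0$ on $D$, and a constant $A$ with the following property. Almost surely, $\varepsilon_n/g_n\to\bar\varepsilon$ locally uniformly, and $A^{-1}\le\varepsilon_n/g_n\le A$ on $\mathcal X_n$ for large $n$.
- **$(\star3)$** Almost surely, for each compact $K\subset\Omega$,
$$\lim_{t\to0}\ \limsup_{n\to\infty}\ \max\{|u_n(x)-u_n(y)|: x,y\in\mathcal X_n\cap K,\ |x-y|<t\}=0 .$$

The hypotheses of [8] imply $(\star)$, since they ask for uniform convergence and equicontinuity on the whole domain. Proposition 5.2 explains why the local form matters.

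### 2.2 Statement of results

**Theorem 2.1** (Hashimoto–Sun–Jaakkola). *Under $(\star)$, almost surely,*
$$n\pi_n(x)\to c\,\frac{p(x)}{\bar\varepsilon(x)^2},\qquad c^{-1}=\int_D p^2\bar\varepsilon^{-2},\tag{1}$$
*locally uniformly, and in particular at every sample point.*

After proving this, we settle the interior form of [8, Conjecture S1.1].

**Theorem 2.2.** *Conditions $(\star1)$ and $(\star2)$ imply $(\star3)$. Hence they suffice for (1).*

### 2.3 Outline of approach

Define
$$Lf=\Delta f+2\nabla\log p\cdot\nabla f=p^{-2}\operatorname{div}(p^2\nabla f).$$
Call $f$ *admissible* if it is $C^2$ on a neighborhood of $D$ and its normal derivative vanishes on $\partial D$. The proof of Theorem 2.1 has three steps.

1. The stationary distribution puts little mass near $\partial D$. (Lemma 3.3)
2. If $u$ is a subsequential limit of $u_n$, then $m=up\bar\varepsilon^2$ satisfies $\int mLf=0$ for all admissible $f$. (Proposition 3.4)
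3. A nonnegative solution $m$ of this identity is a multiple of $p^2$. (Lemma 4.2)

Write $g=g_n$ and $B=B(0,1)$, and let $V_d$ be the volume of $B$. Estimates hold for large $n$, uniformly over vertices, and the constant $C$ may change from line to line. By $(\star1)$, $p$ is Lipschitz and bounded away from zero on $D$. We set $p=0$ outside $D$.

Fix a small $\rho>0$, so that $U=\{x:\operatorname{dist}(x,\partial D)<2\rho\}$ has closure inside a tubular neighborhood of $\partial D$. Fix a smooth function $\phi$ on $\mathbb R^d$ that equals the signed distance to $\partial D$ on $U$, is positive on $\Omega$, and is at least $2\rho$ on $D\setminus U$.

## 3 Convergence of the balance equation to an integral identity

This section uses only $(\star1)$ and $(\star2)$. Since the radii may depend on the sample, we first estimate moments for all radii at once.

**Lemma 3.1** (Local moments). *Almost surely, for every polynomial $q$, uniformly in $x\in\mathcal X_n$ and $r\in[g/A,Ag]$,*
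$$\frac1{nr^d}\sum_{y\in\mathcal X_n\cap B(x,r)}q\Big(\frac{y-x}r\Big)=\int_Bq(z)\,p(x+rz)\,dz+o(g).$$

*Proof.* We may take $q$ to be a monomial. By homogeneity, it suffices to show that
$$S_q(x,r)=\frac1n\sum_{y\in\mathcal X_n\cap B(x,r)}q\Big(\frac{y-x}g\Big)-\int_{B(x,r)}q\Big(\frac{y-x}g\Big)p(y)\,dy$$
is $o(g^{d+1})$. Errors of order $1/n=o(g^{d+2})$ are negligible.

First let $r\le2Ag$ be a multiple of $1/n$, and condition on $x=x_i$. The other $n-1$ points contribute independent terms, bounded by $C$ and with variance at most $Cg^d$. For fixed $t\in(0,1)$ and large $n$, Bernstein's inequality gives
$$P\big(|S_q(x_i,r)|>tg^{d+1}\big)\le2\exp(-t^2ng^{d+2}/C)\le n^{-4}.$$
There are at most $n^2$ pairs $(i,r)$, so Borel–Cantelli proves the claim for these radii.

Between two consecutive such radii, $S_q$ varies by at most $C$ times the sum of the probability and the empirical mass of the shell between them. The probability is $O(1/n)$. The empirical mass differs from it by a difference of two values of $S_1$ that we have already bounded. ∎

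From now on $r=\varepsilon_n(x)$, and we write a step of the walk as $x\mapsto x+rZ_x$. Expectations refer to this step, with the sample fixed. Since $\partial D$ is smooth, $\int_Bp(x+rz)\,dz\ge1/C$. Lemma 3.1 therefore gives
$$E\,q(Z_x)=\frac{\int_Bq(z)\,p(x+rz)\,dz}{\int_Bp(x+rz)\,dz}+o(g).\tag{2}$$

The gradient of $p$ need not be continuous, so we keep track of the remainder
$$e_n(x)=\sup_{y\in D,\ 0<|y-x|\le Ag}\frac{|p(y)-p(x)-\nabla p(x)\cdot(y-x)|}{|y-x|}\le C.$$
Almost surely,
$$\frac1n\sum_{i\le n}e_n(x_i)\to0\qquad\text{and}\qquad\frac1n\sum_{i\le n}F(x_i)\,b(x_i)\to\int Fbp\tag{3}$$
for all $F\in C(D)$ and $b\in\{1,\partial_1\log p,\dots,\partial_d\log p\}$. For the first limit, replace $Ag$ by $1/k$, apply the strong law, and let $k\to\infty$ by dominated convergence. For the second, apply the strong law to a countable dense set of functions $F$. The rest of the proof of Theorem 2.1 is deterministic.

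**Lemma 3.2** (One step). *Let $x\in\mathcal X_n$.*

*(a) If $\phi(x)\ge Ag$, then*
$$EZ_x=\frac{r\,\nabla\log p(x)}{d+2}+O(ge_n(x))+o(g),\qquad EZ_xZ_x^{T}=\frac{\mathrm{Id}}{d+2}+O(g).$$

*(b) If $\phi(x)\le\rho$, then for some $\lambda\in[0,1]$,*
$$EZ_x=\lambda\nabla\phi(x)+O(g),\qquad E\,(Z_x\cdot\nabla\phi(x))^2\ge1/C.$$

*Proof.* (a) Here $B(x,r)\subset D$. Insert $p(x+rz)=p(x)+rz\cdot\nabla p(x)+O(ge_n(x))$ into (2), and use $\int_Bz\,dz=0$ and $\int_Bzz^Tdz=V_d\,\mathrm{Id}/(d+2)$.

(b) We have $\phi(x+rz)=\phi(x)+rz\cdot\nabla\phi(x)+O(g^2)$. So, outside a slab of width $O(g)$, the set $\{z\in B:x+rz\in D\}$ agrees with
$$B_x=\{z\in B: z\cdot\nabla\phi(x)\ge-\phi(x)/r\}.$$
Also $p(x+rz)=p(x)+O(g)$ when $x+rz\in D$. By (2), the moments of $Z_x$ are within $O(g)$ of those of the uniform law on $B_x$.

The set $B_x$ is the ball with a possibly empty cap removed in the direction $-\nabla\phi(x)$. Its centroid is therefore $\lambda\nabla\phi(x)$ with $\lambda\in[0,1]$. It contains a half-ball, which gives the second estimate. ∎

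Define
$$L_nf(x)=\frac{2(d+2)}{r^2}\,E\big[f(x+rZ_x)-f(x)\big],\qquad \nu_n=\sum_{x\in\mathcal X_n}\pi_n(x)\frac{\varepsilon_n(x)^2}{g^2}\,\delta_x .$$
Stationarity of $\pi_n$ is the balance equation
$$\int L_nf\,d\nu_n=0\quad\text{for every } f.\tag{4}$$
For $f$ of class $C^2$, Taylor's formula gives
$$L_nf(x)=\frac{2(d+2)}r\,\nabla f(x)\cdot EZ_x+(d+2)\,E\big[Z_x^T\nabla^2f(x)Z_x\big]+O\big(\operatorname{osc}_{B(x,r)}\nabla^2f\big),\tag{5}$$
where osc denotes oscillation. For fixed $f$, the last term is $o(1)$.

**Lemma 3.3** (Mass near the boundary). *There is a constant $C$ such that $\limsup_n\pi_n\{\phi\le\eta\}\le C\eta$ for all $0<\eta\le\rho$.*

*Proof.* Take $f=\psi\circ\phi$ with $\psi(t)=\sqrt{t^2+\eta^2}$, so that
$$\nabla f=\psi'\nabla\phi,\qquad\nabla^2f=\psi''\,\nabla\phi\nabla\phi^T+\psi'\,\nabla^2\phi.$$
For $t\ge0$ we have $0\le\psi'\le1$ and $\psi''\ge0$. For $0\le t\le\eta$ we have $\psi''\ge1/(3\eta)$.

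By Lemma 3.2, $\nabla\phi(x)\cdot EZ_x\ge-Cg$ at every vertex. Hence (5) and Lemma 3.2(b) give, for large $n$,
$$L_nf\ge\frac1{C\eta}\mathbf 1_{\{\phi\le\eta\}}-C,$$
with $C$ independent of $\eta$. Now apply (4), using $A^{-2}\pi_n\le\nu_n\le A^2\pi_n$. ∎

**Proposition 3.4** (Limiting identity). *Suppose that along a subsequence $u_n\to u$ locally uniformly, with $u$ continuous on $\Omega$. Then $\int up=1$, and $m=up\bar\varepsilon^2$ satisfies*
$$\int_\Omega m\,Lf=0\quad\text{for every admissible } f.\tag{6}$$

*Proof.* Fix an admissible $f$. Where $\phi\ge Ag$, Lemma 3.2(a) and (5) give
$$L_nf=Lf+O(e_n)+o(1).$$
Where $\phi<Ag$, admissibility gives $\nabla f\cdot\nabla\phi=O(g)$, so Lemma 3.2(b) and (5) give $L_nf=O(1)$. In particular, $L_nf$ is uniformly bounded.

Take $\chi\in C_c(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $D\cap\{\phi\ge\eta\}$. By (3), along the subsequence,
$$\int\chi\,d\pi_n\to\int\chi up,\qquad\int\chi\,L_nf\,d\nu_n\to\int\chi m\,Lf.$$
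Without the factor $\chi$, the left sides would equal $1$ and $0$. By Lemma 3.3, the limits are therefore $1+O(\eta)$ and $O(\eta)$. Let $\eta\to0$. The first estimate gives $\int up=1$, so $m$ is integrable. The second gives (6) by dominated convergence. ∎

## 4 Computation of the stationary distribution

We solve (6) with one family of test functions. For a center $y$ and a radius $s$, put
$$w(x)=w_{y,s}(x)=(s^2-|x-y|^2)_+,\qquad h=w^3,\qquad\kappa=\int_B(1-|z|^2)^2dz.$$
The function $h$ is $C^2$, and differentiation gives
$$\Delta h=24s^2w-6(d+4)w^2,\qquad|\nabla h|\le Cs^3w,\qquad|\nabla^2h|\le Cs^2w.\tag{7}$$

**Lemma 4.1** (Mean value inequality). *There are $\delta,C>0$ such that every continuous integrable $m\ge0$ on $\Omega$ satisfying (6) obeys*
$$\int_{\Omega\cap B(y,\delta)}m\le C\,m(y)\qquad\text{for all } y\in\Omega.$$

*Proof.* Let $R(x)=x-2\phi(x)\nabla\phi(x)$ be the reflection of $U$ across $\partial D$. Its derivative is
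$$R'=\mathrm{Id}-2\nabla\phi\nabla\phi^T-2\phi\nabla^2\phi,$$
which is an orthogonal matrix plus $O(|\phi|)$.

Let $y\in\Omega$ and $s\le\rho$. For $x\in D\cap U$, the point $R(x)$ lies at distance $\phi(x)$ from $D$. So $w\circ R$ and $h\circ R$ vanish where $\phi\ge s$, and we extend them by zero to $D\setminus U$. On $\partial D$ we have $R(x)=x$ and $R'\nabla\phi=-\nabla\phi$. Therefore
$$f=h+h\circ R$$
is admissible.

By (7), the chain rule and the bound on $\nabla\log p$, we have on $\Omega$
$$Lh=\Delta h+O(s^3w),\qquad L(h\circ R)=(\Delta h)\circ R+O(s^3\,w\circ R),$$
uniformly in $y$ and $s$. The second estimate uses that $\phi<s$ wherever $w\circ R\ne0$.

Put $I(s)=\int_\Omega(w^2+w^2\circ R)\,m$, so that $I'(s)=4s\int_\Omega(w+w\circ R)\,m\ge0$. Identity (6) for $f$ reads
$$sI'(s)-(d+4)I(s)=O\big(s^2I'(s)\big).$$
Hence $I'\le\big(\frac{d+4}s+C\big)I$ on an interval $(0,2\delta]$ that does not depend on $y$ or $m$. In other words, $e^{-Cs}s^{-d-4}I(s)$ is nonincreasing there.

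As $s\to0$ this function tends to $\kappa\,m(y)$, because the reflected term vanishes once $B(y,s)\subset\Omega$. At the other endpoint, $I(2\delta)\ge9\delta^4\int_{\Omega\cap B(y,\delta)}m$. ∎

**Lemma 4.2** (Uniqueness). *Every continuous integrable $m\ge0$ on $\Omega$ satisfying (6) is a constant multiple of $p^2$.*

*Proof.* The function $p^2$ satisfies (6), by the divergence theorem for the Lipschitz field $p^2\nabla f$. Put $t=\inf_\Omega m/p^2$. Then $m_0=m-tp^2$ is nonnegative, has infimum zero, and satisfies (6).

The function $F(y)=\int_{\Omega\cap B(y,\delta)}m_0$ is continuous on the compact set $D$, and $F\le Cm_0$ on $\Omega$ by Lemma 4.1. So $F$ has a zero.

If $F(y)=0$, then $m_0$ vanishes on $\Omega\cap B(y,\delta)$. Hence $F$ vanishes there too, and by continuity on $D\cap B(y,\delta)$. The zero set of $F$ is thus open and closed in the connected set $D$. It follows that $F\equiv0$ and $m_0\equiv0$. ∎

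*Proof of Theorem 2.1.* Let $K\subset\Omega$ be compact. By $(\star3)$, there is $t>0$ such that, for large $n$ and all $x\in\mathcal X_n\cap K$, we have $u_n\ge u_n(x)-1$ on $\mathcal X_n\cap B(x,t)$. By (3) and compactness, the fraction of the sample in these balls is bounded below. Since $u_n$ has average $1$, it is bounded on $\mathcal X_n\cap K$ uniformly in $n$.

By diagonal extraction, every subsequence has a further subsequence along which $u_n(x_i)$ converges for each $i$. The sample is dense in $\Omega$. As in the Arzelà–Ascoli theorem, $(\star3)$ implies that the limit extends to a continuous function $u$ on $\Omega$ and that the convergence is locally uniform.

Proposition 3.4 and Lemma 4.2 show that $up\bar\varepsilon^2$ is a multiple of $p^2$ and that $\int up=1$. Thus $u=cp/\bar\varepsilon^2$. This limit does not depend on the subsequence, which proves (1). ∎

## 5 The equicontinuity condition

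The proof of Theorem 2.1 is complete. This section examines its hypothesis $(\star3)$, assuming only $(\star1)$ and $(\star2)$.

### 5.1 Equicontinuity in the interior

We apply the test function $h$ directly to the walk. Define the local averages
$$M_n(y,s)=\kappa^{-1}s^{-d-4}\int w_{y,s}^2\,d\nu_n .$$
They satisfy $M_n(y,s)\le Cs^{-d}$ and $\nu_n(B(y,2s))\le Cs^dM_n(y,3s)$.

**Lemma 5.1** (Comparison of scales). *For each compact $K\subset\Omega$ there are $T,\tau,C_K>0$ such that, for large $n$, $y\in K$ and $Tg\le s\le t\le\tau$,*
$$M_n(y,s)\le C_K,\qquad|M_n(y,s)-M_n(y,t)|\le C_K\,(t+g/s).$$

*Proof.* Take $3\tau<\operatorname{dist}(K,\partial D)$, $T\ge A$ and $Tg\le s\le\tau$. We have $\nabla h=O(s^5)$ and $\nabla^2h=O(s^4)$, and $\nabla^2h$ has Lipschitz constant $O(s^3)$. By (5) and Lemma 3.2(a),
$$L_nh=\Delta h+O(s^5+gs^3)$$
on $B(y,2s)$. Both $L_nh$ and $\Delta h$ vanish outside this ball. By (7), $\int\Delta h\,d\nu_n=6\kappa s^{d+5}\partial_sM_n(y,s)$. So (4) yields
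$$|\partial_sM_n(y,s)|\le C(1+g/s^2)\,M_n(y,3s),$$
with $C$ independent of $T$ and $\tau$.

Let $S=\sup_{s\ge Tg}M_n(y,s)$, which is finite. Integration gives
$$|M_n(y,s)-M_n(y,t)|\le C(t+g/s)\,S.$$
Choose $\tau$ and $T$ with $C(\tau+1/T)\le1/2$. Taking $t=\tau$, and using $M_n(y,s)\le C\tau^{-d}$ for $s\ge\tau$, we get $S\le C\tau^{-d}+S/2$. Both claims follow. ∎

*Proof of Theorem 2.2.* Fix a compact $K\subset\Omega$ and a number $a\ge T$. We claim that
$$\max_{y\in\mathcal X_n\cap K}\big|M_n(y,ag)-p(y)\bar\varepsilon(y)^2u_n(y)\big|\to0.\tag{8}$$
It suffices to consider vertices $y_n\to y\in K$ along a subsequence, and to show that the difference at $y_n$ tends to zero along a further subsequence. Put
$$\sigma_n=g^{-d}\sum_{x\in\mathcal X_n}\pi_n(x)\,\delta_{(x-y_n)/g}.$$
Lemma 5.1, applied to a compact neighborhood of $K$, bounds $\limsup_n\sigma_n(B(z,1))$ uniformly in $z\in\mathbb R^d$. We may therefore assume that $\sigma_n$ converges vaguely to a measure $\sigma$ with uniformly bounded mass on unit balls.

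Let $\beta$ be the uniform law on $B(0,\bar\varepsilon(y))$. By (2) and $(\star2)$, the moments of the bounded variable $rZ_x/g$ converge to those of $\beta$, uniformly over vertices $x$ within $O(g)$ of $y_n$. Its law therefore converges weakly to $\beta$, with the same uniformity. Testing stationarity against continuous functions of compact support now gives $\sigma*\beta=\sigma$.

Taking Fourier transforms of tempered distributions, we get $(1-\hat\beta)\hat\sigma=0$. Since $\hat\beta(\xi)\ne1$ for $\xi\ne0$, the transform $\hat\sigma$ is supported at the origin. So $\sigma$ has a polynomial density, and the bound on unit balls forces this density to be a constant $\theta$. Consequently $M_n(y_n,ag)\to\bar\varepsilon(y)^2\theta$.

On the other hand, stationarity at $y_n$ says that
$$u_n(y_n)=\sum_{x\in\mathcal X_n:\ |x-y_n|<\varepsilon_n(x)}\frac{n\pi_n(x)}{|\mathsf{NB}_n(x)|}.\tag{9}$$
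By Lemma 3.1, each denominator is $(1+o(1))\,ng^dV_d\,\bar\varepsilon(y)^dp(y)$. The range of summation is squeezed between balls about $y_n$ of radii $(\bar\varepsilon(y)\pm o(1))g$. Hence $u_n(y_n)\to\theta/p(y)$, which proves (8).

Combine (8) with Lemma 5.1 and let $a\to\infty$. For each fixed $t\le\tau$,
$$\limsup_n\max_{y\in\mathcal X_n\cap K}\big|p(y)\bar\varepsilon(y)^2u_n(y)-M_n(y,t)\big|\le C_K\,t.$$
For fixed $t$, the functions $M_n(\cdot,t)$ are bounded and Lipschitz uniformly in $n$. Since $p\bar\varepsilon^2$ is continuous and positive and $t$ is arbitrary, $(\star3)$ follows. ∎

### 5.2 Failure at the boundary

For constant radii, $\pi_n$ is proportional to the degree, which falls by half across a layer of width $O(g)$ along $\partial D$. Such an obstruction is always present.

**Proposition 5.2.** *Suppose that $\varepsilon_n/g_n\to\bar\varepsilon$ uniformly on all of $\mathcal X_n$. Then, almost surely, the functions $u_n$ are not uniformly equicontinuous on all of $\mathcal X_n$.*

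*Proof.* Suppose they are. Then the convergence in (1) is uniform on $\mathcal X_n$, and its limit is continuous and positive on $D$.

The probability that no vertex has $\phi\le g^2$ is at most $\exp(-ng^2/C)$, which is summable. So we may choose vertices $y_n$ with $\phi(y_n)\le g^2$ and, along a subsequence, $y_n\to y\in\partial D$.

Let $H=\{z:z\cdot\nabla\phi(y)>0\}$ and $N=ng^d\bar\varepsilon(y)^dp(y)$, and use the coordinates $x=y_n+g\bar\varepsilon(y)z$. Lemma 3.1, with $A$ enlarged if necessary, gives two facts. First, the counting measure of the in-neighbors of $y_n$, divided by $N$, converges weakly to Lebesgue measure on $B\cap H$. Second, an in-neighbor at $z$ has out-degree $(1+o(1))\,N\operatorname{vol}(B(z,1)\cap H)$.

Dividing (9) by $u_n(y_n)$ and passing to the limit gives
$$1=\int_{B\cap H}\frac{dz}{\operatorname{vol}(B(z,1)\cap H)}.$$
This is impossible, because $\operatorname{vol}(B(z,1)\cap H)>V_d/2=\operatorname{vol}(B\cap H)$ for $z\in H$. ∎

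**Remark.** The equicontinuity hypothesis of [8] must therefore be read locally, as in $(\star3)$, or it is never satisfied. The argument in [8] uses it only near the point under consideration, so this reading is consistent with the original proof.

## 6 Conclusions

The limit $n\pi_n\to cp/\bar\varepsilon^2$ follows from the moments of one step and two test functions. A convex function of the distance to the boundary keeps mass from collecting there. A radial bump plus its mirror image identifies the limit. The same bump, applied down to the scale of a single step, leads to the removal of the equicontinuity hypothesis.

The argument uses compactness and gives no rate of convergence. It also needs $ng_n^{d+2}/\log n\to\infty$ to control the drift at every vertex, so it does not reach the nearly logarithmic degrees suggested by the experiments in [8].
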